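# Two Hidden Layers Suffice: Tight Depth-Reduction Bounds for Deep Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep multiple kernel machine (DMKM) starts from $m$ base kernels and alternates convex combinations with nonlinear maps that preserve positive definiteness. Existing theory estimates what its depth costs in capacity. We ask what its depth buys in margin. We prove that every unit-norm predictor of a DMKM, of any depth and width and with any admissible nonlinearities, is uniformly within $\varepsilon$ of a predictor of norm $\varepsilon^{-O(1)}$ that uses one quadratic layer and one Gaussian layer. The norm bound does not depend on the architecture, the base kernels or $m$, and a polynomial loss is unavoidable. With one hidden layer, the worst-case norm is $\exp\Theta(\sqrt{m\ln(1/\varepsilon)})$, even at unlimited width. This gap is caused by negative kernel values: for pointwise nonnegative base kernels, one hidden layer achieves $\varepsilon^{-\Theta(1)}$.

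## 1. Introduction

Deep multiple kernel learning builds a kernel layer by layer. Each unit combines the kernels of the previous layer and applies a map such as the polynomial, Gaussian or Laplacian one (Zhuang et al., 2011; Strobl & Visweswaran, 2013). The hope is that further layers give predictors of smaller reproducing kernel Hilbert space (RKHS) norm, and hence larger margins.

Choosing a depth requires knowing both its cost and its benefit. Zhang & Zhang (2023) formulated DMKMs of arbitrary depth and studied the cost through covering numbers and the Rademacher chaos complexity. The benefit does not seem to have been quantified. We therefore ask:

*If a DMKM of any depth represents a predictor with norm one, how much norm does a DMKM with $l$ hidden layers need to approximate it?*

One might expect a hierarchy, since the degree and the Lipschitz constant of the kernel can grow exponentially with the depth. We show that, up to polynomial factors, the hierarchy ends at the second hidden layer. The table gives the worst-case norm at uniform error $e^{-m}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ and all implied constants are absolute.

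| Base kernels | One hidden layer | Two hidden layers |
|---|---|---|
| arbitrary | $\exp\Theta\big(\sqrt{m\ln(1/\varepsilon)}\big)$ | $\varepsilon^{-\Theta(1)}$ |
| pointwise nonnegative | $\varepsilon^{-\Theta(1)}$ | $\varepsilon^{-\Theta(1)}$ |

Our contributions are the following.

- We reduce every DMKM with convex weights to a quadratic layer followed by a Gaussian layer, with polynomial norm and width. The main tool is a complex deformation of the machine that remains bounded at every depth.
- We determine the cost of reducing to one hidden layer, for both arbitrary and nonnegative base kernels.
- We prove matching lower bounds that hold for all widths and all admissible nonlinearities.

Section 2 reviews earlier work and Section 3 sets up the problem. Sections 4 and 5 give the reductions to two layers and to one layer. Section 6 gives the lower bounds, and Sections 7 and 8 discuss the results. Complete proofs are in the appendix.

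## 2. Related Work

We first review results on depth and then credit the techniques that we borrow.

### 2.1. Depth in Kernel Machines and Neural Networks

Cho & Saul (2009) composed kernel feature maps, and Steinwart et al. (2016) proved universality of hierarchical Gaussian kernels. For a single base kernel, Huang et al. (2023) showed that Gaussian compositions give strictly increasing RKHSs. Bietti & Bach (2021) showed that deep and shallow ReLU kernels on the sphere have the same eigenvalue decay, with constants that depend on depth and dimension. These results concern particular nonlinearities. Chen (2024) and Mohammadigohari & Sang (2026) obtained depth separations for a different model, whose layers act on learned functions from the previous RKHS.

For neural networks, Safran et al. (2019) and Shapira (2023) flattened Lipschitz radial functions and monomials on $[0,1]^m$, respectively, at a size polynomial in the dimension for each fixed accuracy. Nakhleh & Nowak (2026) proved depth saturation for univariate ReLU variation norms. Brunck et al. (2026) showed that two hidden ReLU layers represent every ReLU network exactly. We know of no earlier depth reduction for DMKMs that is uniform over the nonlinearities, and of no lower bound against all shallow DMKMs.

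### 2.2. Sources of the Techniques

Deep kernels were viewed as probability generating functions by Daniely et al. (2017) and Liang & Tran-Bach (2020). Combining duality with analytic continuation in a thinning parameter comes from population recovery (Moitra & Saks, 2013; Polyanskiy et al., 2017). Invariant complex regions for tree recursions are familiar from the study of partition function zeros (Peters & Regts, 2019). We also use Maurey's sampling argument (Barron, 1993), the Hubbard–Stratonovich identity, and the approximate degree of AND (Buhrman et al., 1999; de Wolf, 2008).

## 3. Preliminaries

Let $\mathbf K=(K_1,\dots,K_m)$ be positive semidefinite kernels on a set $\mathcal X$, normalized so that $K_j(x,x)=1$. Then $\mathbf K(x,x')\in[-1,1]^m$. We call $\mathbf K$ *nonnegative* if its values lie in $[0,1]^m$. The RKHS norm of a kernel $K$ is $\|\cdot\|_K$. The letters $c,C$ denote positive absolute constants.

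### 3.1. Deep Multiple Kernel Learning

Call $g$ *admissible* if $g(u)=\sum_{k\ge0}a_ku^k$ with $a_k\ge0$ and $\sum_ka_k=1$. By Schoenberg (1942), these are exactly the continuous functions on $[-1,1]$ that send every normalized kernel to a normalized kernel. Examples are the polynomial map $u^d$, the Gaussian map $e^{-\lambda(1-u)}$ and the Laplacian map $e^{-\lambda\sqrt{1-u}}$. In variables $t=(t_1,\dots,t_m)$, define
$$\mathcal P_0=\operatorname{conv}\{t_1,\dots,t_m\},\qquad \mathcal P_l=\operatorname{conv}\{g\circ H:\ g\text{ admissible},\ H\in\mathcal P_{l-1}\},$$
and let $\mathcal P_\infty=\bigcup_l\mathcal P_l$.

A DMKM with $l$ hidden layers has kernel $F(\mathbf K)$ for some $F\in\mathcal P_l$. Widths are unrestricted, and each unit may have its own $g$. The $l$-layer kernels of Zhang & Zhang (2023) with convex combinations lie in $\mathcal P_{l-1}$ after normalization. Arbitrary nonnegative weights reduce to convex ones by rescaling, because every unit has a constant diagonal. As in their learning objective, a predictor is measured by its norm in the RKHS of the output kernel.

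A *profile* is a power series $\sum_\alpha p_\alpha t^\alpha$ with $p_\alpha\ge0$ and $\sum_\alpha p_\alpha=1$. Its *random multi-index* is the vector $\alpha$ with law $p$. Every $F\in\mathcal P_\infty$ is a profile. We write $F\preceq G$ for coefficientwise inequality.

Put $t_0=1$ and $\mathcal L=\operatorname{conv}\{t_0,\dots,t_m\}$. Our shallow machines are averages of units from
$$\mathcal G=\big\{e^{-\lambda(1-\ell)}:\lambda\ge0,\ \ell\in\mathcal L\big\},\qquad \mathcal E_N=\Big\{\exp\Big(-\sum_{r=1}^N\lambda_r(1-\ell_r^2)\Big):\lambda_r\ge0,\ \ell_r\in\mathcal L\Big\}.$$
An element of $\mathcal G\subset\mathcal P_1$ is a Gaussian unit. An element of $\mathcal E_N\subset\mathcal P_2$ is a Gaussian unit that reads $N$ quadratic units.

### 3.2. Related Measures of Expressive Power

**Definition 3.1 (simulation).** A profile $G$ *$(M,\varepsilon)$-simulates* $F$ on $\mathbf K$ if, for every $f$ with $\|f\|_{F(\mathbf K)}\le1$, there is $h$ with $\|h\|_{G(\mathbf K)}\le M$ and $\sup_{\mathcal X}|f-h|\le\varepsilon$.

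**Definition 3.2 (price of depth reduction).** Let
$$\Pi_l(m,\varepsilon)=\sup_{\mathcal X,\,\mathbf K,\,F\in\mathcal P_\infty}\ \sup_{\|f\|_{F(\mathbf K)}\le1}\ \inf\Big\{\|h\|_{G(\mathbf K)}:\ G\in\mathcal P_l,\ \sup_{\mathcal X}|f-h|\le\varepsilon\Big\}.$$
Define $\Pi_l^+$ in the same way with nonnegative $\mathbf K$.

Both quantities are nonincreasing in $l$ and $\varepsilon$. Repeating a base kernel shows that they are nondecreasing in $m$. The definition lets $G$ depend on $\mathbf K$ and $f$, which strengthens our lower bounds. In our upper bounds, $G$ depends only on $F$ and $\varepsilon$.

**Definition 3.3 (control).** Let $T$ be $[-1,1]^m$ (the default) or $[0,1]^m$, and let $\mathcal A,\mathcal B$ be subsets of the unit ball of $C(T)$. For a signed measure $\nu$ on $T$, put $|\nu|_{\mathcal B}=\sup_{B\in\mathcal B}|\int B\,d\nu|$. We write $\mathcal A\lesssim_\theta\mathcal B$ if
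$$|\nu|_{\mathcal A}\le|\nu|_{\mathcal B}^{\,\theta}$$
for every $\nu$ of total variation at most one. We omit $\theta$ when it is a positive absolute constant.

Control is transitive, with exponents multiplying. It is unchanged when either family is replaced by its closed convex hull.

## 4. Depth Reduction to Two Hidden Layers

In this section, we control $\mathcal P_\infty$ by successively simpler families and then convert control into simulation. Each step uses the following principle.

**Lemma 4.1.** *Let $U\subset\mathbb C$ be bounded, open and convex, let $J\subset U$ be a nondegenerate real interval, and let $z_0\in U$. There is $\theta=\theta(U,J,z_0)>0$ with the following property. Suppose that $\Phi_z(t)$ is continuous on $U\times T$, holomorphic in $z$, and bounded in modulus by $1$. If $\Phi_z\in\overline{\operatorname{conv}}\,\mathcal B$ for all $z\in J$, then $\{\Phi_{z_0}\}\lesssim_\theta\mathcal B$.*

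*For $U=\{|z-1|<1\}$, $J=(0,\delta]$ with $\delta\le1/2$, and $z_0=1$, one can take $\theta=\delta/\pi$.*

*Proof Sketch.* Apply the two-constants theorem to $z\mapsto\int\Phi_z\,d\nu$. □

The difficulty is to deform a deep machine over a domain $U$ that does not shrink with the depth. An invariant region makes this possible. Define
$$\Sigma=\{w\in\mathbb C:\ |w|+\tfrac12|1-w|\le1\},\qquad U_0=\operatorname{conv}\big(\{|z|<\tfrac13\}\cup\{|z+1|<\tfrac1{24}\}\big).$$

**Lemma 4.2.** *The set $\Sigma$ is compact, convex, closed under multiplication, and contains $1$. For $u,v\in\Sigma$, $z\in U_0$, and $p,q\ge0$ with $p+q=1$,*
$$p^2u^2+q^2v^2+2z\,pq\,uv\in\Sigma .$$

*Proof Sketch.* At $z=-1$ the expression is $(pu-qv)^2$. This satisfies the inequality defining $\Sigma$ with slack at least $pq|uv|/8$. □

Let $\mathcal N$ be the set of finite products, with repetitions allowed, of the functions $Q_{ij}=(1+t_it_j)/2$ for $0\le i,j\le m$. These functions take values in $[0,1]$. The next lemma says that a machine of any depth needs only one factor that can be negative.

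**Lemma 4.3.** $\mathcal P_\infty\lesssim\{t_kP:\ 0\le k\le m,\ P\in\mathcal N\}$.

*Proof Sketch.* Expand the machine into monomials and pair their factors recursively, so that each unit passes at most one unpaired factor upward. Replace every pair $t_it_j$ by $z+(1-z)Q_{ij}$. The value $z=-1$ recovers the machine, and Lemma 4.2 keeps the deformation bounded on $U_0$. □

We next replace products by exponentials.

**Lemma 4.4.** *Let $b:T\to[-1,1]$ and $d_1,\dots,d_s:T\to[0,1]$ be continuous. With an exponent independent of $s$,*
$$\Big\{b\prod_r(1-d_r)\Big\}\lesssim\Big\{b\exp\Big(-\sum_r\lambda_rd_r\Big):\lambda_r\ge0\Big\}.$$

*Proof Sketch.* The function $(1-zd)^{1/z}$ equals $1-d$ at $z=1$. For $z<0$ it is a Gamma mixture of exponentials in $d$. □

**Lemma 4.5.** $\mathcal P_\infty\lesssim\{t_kE:\ 0\le k\le m,\ E\in\mathcal E_{3m+3}\}$.

*Proof Sketch.* Combine Lemmas 4.3 and 4.4, and group the pairs by their first index. One more continuation replaces each group by three squares. □

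The last lemma returns from profiles to predictors.

**Lemma 4.6.** *Let $\mathcal C$ be $\mathcal G$ or some $\mathcal E_N$. Let $F$ be a profile and $\mathcal B$ a family of profiles with $\{F\}\lesssim_\theta\mathcal B$ on $T$. Suppose that each $B\in\mathcal B$ satisfies $B\preceq\kappa\,\mathbb E[E]$ for some random $E\in\mathcal C$. For $0<\varepsilon<1$, put $M^2=\kappa(3/\varepsilon^2)^{1/\theta}$. Then an average of $O(m^2M^4/\varepsilon^4)$ elements of $\mathcal C$ $(M,\varepsilon)$-simulates $F$ on every $\mathbf K$ with values in $T$.*

*Proof Sketch.* Duality gives a signed approximation of $F$. Positive definiteness lets us discard the signs, and sampling bounds the width. □

These lemmas give our main result.

**Theorem 4.7.** *For every $F\in\mathcal P_\infty$ and $0<\varepsilon\le1/2$, there is $G\in\mathcal P_2$ that $(\varepsilon^{-C},\varepsilon)$-simulates $F$ on every $\mathbf K$. It is an average of at most $m^2\varepsilon^{-C}$ Gaussian units, each reading $3m+4$ quadratic units. In particular, $\Pi_2(m,\varepsilon)\le\varepsilon^{-C}$.*

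*Remark 4.8.* Take $\varepsilon=\gamma/2$ and divide $h$ by $\varepsilon^{-C}$. For each unit-norm deep predictor, this gives a predictor of norm at most one with two hidden layers. It has margin at least $(\gamma/2)^{C+1}$ on every example where the deep predictor has margin $\gamma$. No Lipschitz or degree bound on the layers is needed.

## 5. Depth Reduction to One Hidden Layer

In this section, we remove the quadratic layer. Doing so separately for each quadratic unit would cost $2^{O(m)}$. Thinning the units first reduces the exponent to order $\sqrt m$.

**Theorem 5.1.** *For every $F\in\mathcal P_\infty$ and $0<\varepsilon\le1/2$, an average of elements of $\mathcal G$ $(M,\varepsilon)$-simulates $F$ on every $\mathbf K$, where*
$$\ln M\le C\big(\sqrt{m\ln(1/\varepsilon)}+\ln(1/\varepsilon)\big).$$

*Proof Sketch.* Each factor $e^{-\lambda(1-\ell^2)}$ is dominated by twice a mixture of Gaussian units. Keeping each factor with probability $\delta$ costs $e^{O(\delta m)}$, and undoing the thinning costs $\varepsilon^{-O(1/\delta)}$. □

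For nonnegative base kernels, the dependence of the norm on $m$ disappears.

**Theorem 5.2.** *For every profile $F$ and $0<\varepsilon\le1/2$, an average of at most $m^2\varepsilon^{-C}$ elements of $\mathcal G$ $(\varepsilon^{-C},\varepsilon)$-simulates $F$ on every nonnegative $\mathbf K$.*

*Proof Sketch.* Lemma 4.4 applies directly to each monomial of $F$. □

*Remark 5.3.* Theorem 5.2 also covers machines with product gates. Its proof shows that every monomial on $[0,1]^m$ is within $\varepsilon$ of a linear combination of elements of $\mathcal G$ with total weight $\varepsilon^{-C}$. This weight is independent of dimension and degree, and polynomial in the accuracy; compare Shapira (2023).

## 6. Lower Bounds

In this section, we show that all these rates are optimal. The key fact is that independent random labels rarely have even counts unless those counts are nearly deterministic.

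**Lemma 6.1.** *Let $Y_1,\dots,Y_n$ be independent labels in a finite set. Put $\alpha_j=\#\{i:Y_i=j\}$ and $X_j=\#\{i:\Pr(Y_i=j)>1/2\}$. For every $r\ge0$,*
$$\Pr\big(\text{all }\alpha_j\text{ are even, and }\alpha_j\ne X_j\text{ for at least }r\text{ labels }j\big)\le e^{-r/240}.$$

*Proof Sketch.* When many counts fluctuate, a maximum-cut argument shows that they are unlikely all to be even. Otherwise a Chernoff bound applies. □

**Theorem 6.2.** *For $e^{-m}\le\varepsilon\le\varepsilon_0$,*
$$\Pi_1(m,\varepsilon)\ge\exp\big(c\sqrt{m\ln(1/\varepsilon)}\big).$$
*The bound is witnessed by a machine with two hidden layers that tests the equality of two bit strings, using one linear base kernel per bit.*

*Proof Sketch.* By Lemma 6.1, a one-layer predictor of small norm would give a low-degree approximation of AND. □

**Theorem 6.3.** *For $e^{-m}\le\varepsilon\le\varepsilon_0$, we have $\Pi_2^+(m,\varepsilon)\ge\varepsilon^{-c}$. The bound is witnessed by a machine with three hidden layers.*

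*Proof Sketch.* Three layers can make all coordinates of the random multi-index even and also correlate them in pairs modulo an odd integer. With two layers, Lemma 6.1 makes the coordinates essentially independent. □

Since $\Pi_2^+\le\Pi_2$ and $\Pi_2^+\le\Pi_1^+$, all four entries of the table follow. Finally, Theorem 4.7 cannot be extended to arbitrary profiles.

**Proposition 6.4.** *Let $\mathcal X=\{-1,1\}^m$ and $K_j(x,x')=x_jx_j'$. If $F\in\mathcal P_\infty$ and $x_1\cdots x_m\,h(x)\ge1$ for all $x$, then $\|h\|_{F(\mathbf K)}\ge2^{c(m-1)}$. For the product kernel $K_1\cdots K_m$, norm one suffices.*

*Proof Sketch.* Apply Lemma 4.3 to the measure that extracts the top Fourier coefficient. □

## 7. Discussion

Up to polynomial factors, the second hidden layer serves to handle negative kernel values, and quadratic units are enough for that purpose. Further layers can improve the margin by at most a power. Proposition 6.4 identifies an architectural change that does more than any amount of depth: a single product gate on signed kernels.

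The results have limits. The bounds are tight up to constant factors in the exponents, and our upper-bound constants are large. The simulations are existence results, and they do not bound the Gaussian bandwidths. Base kernels may take negative values, but combination weights must be nonnegative, so the span and linear combinations of Zhang & Zhang (2023) are not covered.

## 8. Conclusion

We determined the price of reducing a DMKM of arbitrary depth to one or two hidden layers. Two layers always suffice at polynomial cost. One layer does so for nonnegative base kernels, and costs $\exp\Theta(\sqrt{m\ln(1/\varepsilon)})$ in general. It remains open to find the best exponent for $\Pi_2$, and to decide whether a polynomial loss persists for every fixed $l\ge3$.

## A. Appendix Outline

The appendix proves:

- the reduction to two hidden layers (Lemmas 4.1–4.6 and Theorem 4.7);
- the reductions to one hidden layer (Theorems 5.1 and 5.2);
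- the lower bounds (Lemma 6.1, Theorems 6.2 and 6.3, and Proposition 6.4).

For a finitely supported signed measure $\mu$ on $\mathcal X$, write
$$\langle H\rangle_\mu=\sum_{x,x'}\mu(x)\mu(x')H(\mathbf K(x,x')).$$
By the Schur product theorem, this functional is monotone with respect to $\preceq$. For every profile $F$, the reproducing property gives
$$\sup_{\|f\|_{F(\mathbf K)}\le1}\int f\,d\mu=\langle F\rangle_\mu^{1/2}.\tag{1}$$

## B. Depth Reduction to Two Hidden Layers

### B.1. Proof of Lemma 4.1

The function $\varphi(z)=\int\Phi_z\,d\nu$ is holomorphic. It satisfies $|\varphi|\le1$ on $U$ and $|\varphi|\le|\nu|_{\mathcal B}$ on $J$. The two-constants theorem (Ransford, 1995, Section 4.3) gives $|\varphi(z_0)|\le|\nu|_{\mathcal B}^{\,\omega}$, where $\omega$ is the harmonic measure of $J$ in $U\setminus J$ seen from $z_0$. For the general claim, first shrink $J$ to a nondegenerate compact interval avoiding $z_0$. Such an interval has $\omega>0$.

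For the special case, put $\delta'=\delta/(2-\delta)$. The map $z\mapsto\sqrt{(z/(2-z))^2-\delta'^2}$ sends $U\setminus J$ conformally onto the right half-plane. It sends the two sides of $J$ to $[-i\delta',i\delta']$, and it sends $1$ to $\sqrt{1-\delta'^2}$. Hence $\omega=\frac2\pi\arcsin\delta'\ge\delta/\pi$. □

### B.2. Proof of Lemma 4.2

Let $\chi(w)=|w|+\frac12|1-w|$. This function is convex and $\frac32$-Lipschitz. Thus $\Sigma=\{\chi\le1\}$ is compact and convex, and it contains $1$ and the disc $|w|\le1/3$. For $u,v\in\Sigma$,
$$\chi(uv)\le|u|\chi(v)+\tfrac12|1-u|\le\chi(u)\le1 .$$

Let $S=p^2u^2+q^2v^2+2zpquv$. Since $S$ is affine in $z$, it suffices to treat the two discs defining $U_0$. If $|z|<1/3$, then $S$ is a convex combination of $u^2,v^2,zuv\in\Sigma$.

Suppose $|z+1|<1/24$. Put $x=|u|$, $y=|v|$ and $A=pu-qv$. Since $S=A^2+2(z+1)pquv$,
$$\chi(S)\le\chi(A^2)+pqxy/8.\tag{2}$$
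The identities
$$A^2=pu^2+qv^2-pq(u+v)^2,\qquad |A|^2=px^2+qy^2-pq|u+v|^2$$
give $\chi(A^2)\le p\chi(u^2)+q\chi(v^2)-\frac12pq|u+v|^2$. Because $\frac12|1-u|\le1-x$,
$$\chi(u^2)\le x^2+(1-x)|1+u|=1-\tau(u),\qquad \tau(u):=(1-|u|)(1+|u|-|1+u|)\ge0,$$
and likewise for $v$. By (2), it remains to prove
$$p\tau(u)+q\tau(v)+\tfrac12pq|u+v|^2\ge pqxy/8.\tag{3}$$

If $\operatorname{Re}u\ge x/2$ and $\operatorname{Re}v\ge y/2$, the angle between $u$ and $v$ is at most $2\pi/3$. Then $|u+v|^2\ge x^2+y^2-xy\ge xy$, and (3) holds.

Otherwise assume, by symmetry, that $\operatorname{Re}u<x/2$. Then $|1-u|^2\ge1-x+x^2\ge3/4$, so $1-x\ge\sqrt3/4>2/5$. Moreover,
$$1+x-|1+u|=\frac{2x-2\operatorname{Re}u}{1+x+|1+u|}\ge\frac{x}{2(1+x)}\ge\frac{5x}{16}.$$
Hence $p\tau(u)\ge px/8\ge pqxy/8$. □

### B.3. Proof of Lemma 4.3

Fix a network representing $F\in\mathcal P_\infty$. We attach to every node a pair $(A,B)$ of functions of $(z,t)\in U_0\times T$, as follows.

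- The input $t_j$ receives $(t_j,1)$.
- A convex combination of nodes receives the same combination of their pairs.
- Applying $g(u)=\sum_ka_ku^k$ to a node with pair $(A,B)$ produces
$$\sum_{k\ge0}S^k\big[a_{2k}(1,1)+a_{2k+1}(A,B)\big],\qquad S=\tfrac{1-z}2A^2+\tfrac{1+z}2B^2.\tag{4}$$

Let $\Phi_z$ be the first component at the output. At $z=-1$ we have $S=A^2$, so the first component of (4) is $g(A)$. Therefore $\Phi_{-1}=F$.

*Boundedness.* Let $\Omega=\operatorname{conv}\{(\pm u,u):u\in\Sigma\}$. This compact convex set contains $(1,1)$ and the input pairs, and it is stable under multiplication by $\Sigma$. Each of its points has the form $(A,B)=(pu-qv,\,pu+qv)$ with $u,v,p,q$ as in Lemma 4.2. For such a point,
$$S=p^2u^2+q^2v^2+2zpquv\in\Sigma .$$
So (4) converges uniformly and lies in $\Omega$. By induction, $\Phi$ is continuous, holomorphic in $z$, and bounded by $1$.

*Real parameters.* Fix $z\in[0,1/4]$ and let
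$$\mathcal W=\overline{\operatorname{conv}}\{(t_kP,P):0\le k\le m,\ P\in\mathcal N\}\subset C(T)^2.$$
This set contains $(1,1)$ and the input pairs, and it is stable under multiplication by $\overline{\operatorname{conv}}\,\mathcal N$. If $(A,B)=\sum_ip_i(t_{k_i}P_i,P_i)$ is a finite convex combination, then
$$S=\sum_{i,j}p_ip_jP_iP_j\big(z+(1-z)Q_{k_ik_j}\big)\in\operatorname{conv}\mathcal N .$$
By continuity, $S\in\overline{\operatorname{conv}}\,\mathcal N$ for every $(A,B)\in\mathcal W$. Thus (4) preserves $\mathcal W$, and $\Phi_z\in\overline{\operatorname{conv}}\{t_kP\}$.

Now apply Lemma 4.1 with $(U,J,z_0)=(U_0,[0,1/4],-1)$. □

### B.4. Proof of Lemma 4.4

For $|z-1|<1$ and $d\in[0,1]$, we have $|1-zd|\le(1-d)+d|1-z|\le1$. Lemma 4.1 therefore gives
$$\Big\{b\prod_r(1-d_r)\Big\}\lesssim\Big\{b\prod_r(1-ad_r):0<a\le\tfrac12\Big\}.$$
Fix such an $a$. For $|z|<2$, set
$$\Phi_z=b\exp\Big(-\sum_r\int_0^{ad_r}\frac{du}{1-zu}\Big).$$
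Since $|zu|<1$, the integrand has positive real part, so $|\Phi_z|\le1$. Also $\Phi_1=b\prod_r(1-ad_r)$. For $\beta\in[1/2,1]$,
$$\Phi_{-\beta}=b\prod_r(1+\beta ad_r)^{-1/\beta}=\mathbb E\Big[b\exp\Big(-a\sum_r\Gamma_rd_r\Big)\Big],$$
where the $\Gamma_r$ are independent Gamma variables with shape $1/\beta$ and scale $\beta$. Apply Lemma 4.1 with $U=\{|z|<2\}$, $J=[-1,-1/2]$ and $z_0=1$, and use transitivity. □

### B.5. Proof of Lemma 4.5

By Lemmas 4.3 and 4.4, $\mathcal P_\infty$ is controlled by the functions $t_k\exp(-\sum_{i,j}\lambda_{ij}(1-t_it_j))$ with $\lambda_{ij}\ge0$. Grouping by $i$, we can write the sum as $\sum_{i=0}^mw_i(1-t_i\ell_i)$, with $w_i\ge0$ and $\ell_i\in\mathcal L$. Put
$$D_i=\tfrac12(1-t_i^2)+\tfrac12(1-\ell_i^2),\qquad\Delta_i=\tfrac12(t_i-\ell_i)^2 .$$
Both are nonnegative on $T$, and $D_i+\Delta_i=1-t_i\ell_i$. Hence
$$\Phi_z=t_k\exp\Big(-\sum_iw_i(D_i+z\Delta_i)\Big)$$
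is bounded by $1$ for $|z-1|<1$, and it equals the given function at $z=1$. For $0<z\le1/2$,
$$D_i+z\Delta_i=(1-2z)D_i+2z\Big(1-\big(\tfrac{t_i+\ell_i}2\big)^2\Big).$$
This is a nonnegative combination of three functions $1-\ell^2$ with $\ell\in\mathcal L$. So $\Phi_z\in t_k\mathcal E_{3m+3}$, and Lemma 4.1 applies. □

### B.6. Proof of Lemma 4.6

*Approximating the profile.* Put $\eta=\varepsilon^2/3$ and $R=\eta^{-1/\theta}$, so that $M^2=\kappa R$. For $y\in[0,1]$ we have $y^\theta\le\eta+Ry$. By the Hahn–Banach theorem, the distance in $C(T)$ from $F$ to $R\operatorname{conv}(\pm\mathcal B)$ is
$$\sup_{\|\nu\|\le1}\Big(\int F\,d\nu-R|\nu|_{\mathcal B}\Big)\le\eta .$$
So there is a finite sum with $\|F-\sum_uc_uB_u\|_\infty\le2\eta$ and $\sum_u|c_u|\le R$. By hypothesis, $\sum_uc_uB_u\preceq M^2\bar G$, where $\bar G=\mathbb E[E]$ for some random $E\in\mathcal C$.

*Bounding the width.* Each $E$ equals $e^{-\psi}$ for a polynomial $\psi$ of degree at most two that is nonnegative on $T$. Thus
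$$E(t)=\int_0^1\mathbf 1[\psi(t)\le\ln(1/y)]\,dy.$$
The sets $\{\psi:\psi(t)\le a\}$ are half-spaces in a space of dimension $O(m^2)$. For a class of VC dimension $d$, the expected uniform deviation of $w$ independent samples is at most $C\sqrt{d/w}$ (Vershynin, 2018, Section 8.3). Hence some average $G$ of $w=O(m^2M^4/\eta^2)$ samples satisfies $\|G-\bar G\|_\infty\le\eta/M^2$.

*Passing to predictors.* For every finitely supported $\mu$, the preceding bounds give
$$\langle F\rangle_\mu\le2\eta\|\mu\|_1^2+M^2\langle\bar G\rangle_\mu\le\varepsilon^2\|\mu\|_1^2+M^2\langle G\rangle_\mu .$$
If $\|f\|_{F(\mathbf K)}\le1$, then (1) yields $\int f\,d\mu\le\varepsilon\|\mu\|_1+M\langle G\rangle_\mu^{1/2}$. For $\mu$ supported on a finite set $D$, the right side is the support function of the compact convex set
$$[-\varepsilon,\varepsilon]^D+\{h|_D:\|h\|_{G(\mathbf K)}\le M\}.$$
So $f|_D$ belongs to this set. The ball of radius $M$ is weakly compact and point evaluations are weakly continuous. By the finite intersection property, a single $h$ works on all of $\mathcal X$. □

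### B.7. Proof of Theorem 4.7

Let $E_k=\exp\big(-\frac43(1-(\frac{1+t_k}2)^2)\big)\in\mathcal E_1$. Then $E_0=1$, and for $k\ge1$ the coefficient of $t_k$ in $E_k$ is $2/(3e)>1/5$. Hence $t_kE\preceq5E_kE$ for every $E\in\mathcal E_{3m+3}$, and $E_kE\in\mathcal E_{3m+4}$. Apply Lemmas 4.5 and 4.6 with $\mathcal C=\mathcal E_{3m+4}$ and $\kappa=5$. □

## C. Depth Reduction to One Hidden Layer

### C.1. Proof of Theorem 5.1

Let $\phi=e^{-\lambda(1-\ell^2)}$ and $W=\sqrt{2\lambda}\,|Z|$, with $Z$ standard normal. Then
$$\phi=e^{-\lambda}\,\mathbb E\cosh(W\ell)\preceq\mathbb E\big[e^{W-\lambda}e^{-W(1-\ell)}\big],\qquad\mathbb Ee^{W-\lambda}\le2 .$$
So $\phi$ is dominated by twice a mixture of elements of $\mathcal G$. Also $t_k\preceq e\cdot e^{-(1-t_k)}$.

Let $N=3m+3$. Write $E\in\mathcal E_N$ as $\prod_{r=1}^N\phi_r$, with each $\phi_r$ of the above form, and set
$$\Phi_z=t_k\prod_{r=1}^N(1-z+z\phi_r).$$
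Since $0\le\phi_r\le1$, we have $|\Phi_z|\le1$ for $|z-1|<1$. Also $\Phi_1=t_kE$.

Let $\mathcal B$ consist of all such $\Phi_z$ with $0<z\le\delta\le1/2$. These are profiles, and Lemmas 4.5 and 4.1 give $\mathcal P_\infty\lesssim_{c\delta}\mathcal B$. The family $\mathcal G$ contains $1$ and is closed under products. Hence each member of $\mathcal B$ is dominated by $e(1+\delta)^N$ times a mixture from $\mathcal G$. Lemma 4.6 now gives
$$\ln M^2\le1+\delta N+\frac{\ln(3/\varepsilon^2)}{c\delta}.$$
Choose $\delta=\frac12\min\{1,\sqrt{\ln(1/\varepsilon)/m}\}$. □

### C.2. Proof of Theorem 5.2

On $T=[0,1]^m$, every monomial has the form $\prod_r(1-d_r)$ with $d_r=1-t_{j_r}\in[0,1]$. Every profile lies in the closed convex hull of the monomials, so Lemma 4.4 gives $\{F\}\lesssim\mathcal G$. Apply Lemma 4.6 with $\mathcal B=\mathcal C=\mathcal G$ and $\kappa=1$. □

## D. Lower Bounds

### D.1. Proof of Lemma 6.1

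Put $\lambda_{ij}=\Pr(Y_i=j)$, $v_j=\sum_i\lambda_{ij}(1-\lambda_{ij})$ and $V=\sum_j\min(v_j,1)$.

*Case $V\ge r/20$.* Give each pair of distinct labels the weight $w_{jk}=\sum_i\lambda_{ij}\lambda_{ik}$, so that $\sum_{k\ne j}w_{jk}=v_j$. Let $\sigma_j$ be independent uniform signs. Using $|u|\le e^{-(1-u^2)/2}$,
$$\Pr(\text{all }\alpha_j\text{ even})=\mathbb E_\sigma\prod_i\sum_j\lambda_{ij}\sigma_j\le\mathbb E_\sigma\exp\Big(-2\sum_{j<k}w_{jk}\mathbf 1[\sigma_j\ne\sigma_k]\Big).$$

In a maximum cut of this weighted graph, each $j$ has crossing weight at least $v_j/2$. One side $I$ of the cut satisfies $\sum_{j\in I}\min(v_j,1)\ge V/2$. Discard the noncrossing edges and condition on the signs outside $I$. For each $j\in I$, at least one value of $\sigma_j$ produces disagreement weight at least $v_j/4$. The expectation is therefore at most
$$\prod_{j\in I}\frac{1+e^{-v_j/2}}2\le\prod_{j\in I}e^{-\min(v_j,1)/6}\le e^{-V/12}\le e^{-r/240}.$$

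*Case $V<r/20$.* Say that $i$ *deviates at* $j$ if $\mathbf 1[Y_i=j]\ne\mathbf 1[\lambda_{ij}>1/2]$. This has probability at most $2\lambda_{ij}(1-\lambda_{ij})$. Let $D$ count the indices $i$ that deviate at some $j$ with $v_j<1$. Then $D$ is a sum of independent indicators with mean at most $2V$, so $\mathbb Ee^D\le e^{4V}$.

Each index deviates at no more than two labels, and at most $V$ labels have $v_j\ge1$. Hence $\#\{j:\alpha_j\ne X_j\}\le V+2D$. By Markov's inequality,
$$\Pr(V+2D\ge r)\le e^{9V/2-r/2}\le e^{-r/240}.\qquad\square$$

### D.2. Proof of Theorem 6.2

By monotonicity, assume $m=2s$. Let $\mathcal X=\{-1,1\}^m$ and $K_j(x,x')=x_jx_j'$. For a profile $G$, let $p_I$ be the probability that the odd coordinates of its random multi-index form the set $I$. Then $G(\mathbf K)(x,x')=\sum_Ip_I\prod_{j\in I}x_jx_j'$. In terms of Fourier–Walsh coefficients, with $0/0=0$,
$$\|h\|^2_{G(\mathbf K)}=\sum_I\hat h(I)^2/p_I.\tag{5}$$

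Take $\lambda=\ln(1/\varepsilon)$ and
$$F=\exp\Big(-\lambda\sum_{b=1}^s\Big[1-\Big(\frac{t_{2b-1}+t_{2b}}2\Big)^2\Big]\Big)\in\mathcal P_2 .$$
The function $f=F(\mathbf K)(\cdot,\mathbf 1)$ has norm one. It is within $\varepsilon$ of the indicator $\mathrm{EQ}$ of the event that $x_{2b-1}=x_{2b}$ for all $b$.

Suppose $G\in\mathcal P_1$ and $\sup|h-f|\le\varepsilon$. Average $h$ over independent simultaneous sign flips of each pair. This leaves $\mathrm{EQ}$ unchanged, and it retains exactly the coefficients $\hat h(I)$ for which $I$ is a union of pairs. The result is a polynomial in $y_b=x_{2b-1}x_{2b}$ that is within $2\varepsilon$ of $\mathrm{AND}_s(y)$.

The profile $G$ is a mixture of powers $H^n$ with $H\in\mathcal P_0$. The multi-index of $H^n$ counts $n$ i.i.d. labels. Merge the two labels in each pair. The vector $X$ of Lemma 6.1 then has at most one nonzero coordinate. If the set of odd coordinates is a union of more than $k$ pairs, all merged counts are even and at least $k$ of them differ from $X$. Hence these sets $I$ have total probability at most $e^{-k/240}$.

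By (5) and Cauchy–Schwarz, deleting the terms of degree above $k$ in $y$ changes the polynomial by at most $\|h\|_{G(\mathbf K)}e^{-k/480}$.

For $2^{-s}\le\eta\le1/3$, every polynomial uniformly within $\eta$ of $\mathrm{AND}_s$ has degree at least $c\sqrt{s\ln(1/\eta)}$ (Buhrman et al., 1999; de Wolf, 2008). Take $\eta=3\varepsilon$, and let $k$ be one less than the least possible degree. The deleted part must then exceed $\varepsilon$ somewhere. So for $2^{-s}\le\varepsilon\le1/9$,
$$\ln\|h\|_{G(\mathbf K)}\ge c'\sqrt{m\ln(1/\varepsilon)}-\ln(1/\varepsilon)-1 .$$
Choose $\varepsilon_0$ small, which forces $m$ to be large. The theorem follows when $\ln(1/\varepsilon)\le c''m$ for a small absolute $c''$. The range $c''m\le\ln(1/\varepsilon)\le m$ follows by monotonicity in $\varepsilon$. □

### D.3. Proof of Theorem 6.3

Fix an odd integer $q>3$ so large that
$$\rho:=e^{-1/1200}+3/q<(1-3/q)^2 .$$
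Define
$$F_0(t,t')=\exp\Big(-\lambda\Big[1-\Big(\frac{t^2+t'^2}2\Big)^q\Big]\Big),$$
$$\mathcal A=\big\{(a,a')\in\{0,\dots,N\}^2:\ a,a'\text{ even},\ q\mid a+a',\ q\nmid a\big\}.$$
The random multi-index $(a,a')$ of $F_0$ satisfies $a+a'=2qk$ and $a/2\sim\mathrm{Bin}(qk,1/2)$, where $k\sim\mathrm{Poisson}(\lambda)$. Thus $\Pr(q\mid a)\to1/q$ as $\lambda\to\infty$. Fix absolute constants $\lambda$ and $N$ such that $\Pr((a,a')\in\mathcal A)\ge1-2/q$.

In $2s$ variables, let $F=\prod_{b=1}^sF_0(t_{2b-1},t_{2b})$. This is one Gaussian unit applied to an average of $s$ elements of $\mathcal P_2$, so $F\in\mathcal P_3$. Write $\alpha^{(b)}=(\alpha_{2b-1},\alpha_{2b})$ for the $b$-th block of a vector $\alpha$.

**Lemma D.1.** *There is an absolute constant $C_0$ such that, if $\alpha$ is the random multi-index of some $G\in\mathcal P_2$ and $I$ is a set of $r$ blocks, then*
$$\Pr(\alpha^{(b)}\in\mathcal A\text{ for all }b\in I)\le C_0e^{-r/1200}.$$

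*Proof.* Assume $r\ge1$, and set the variables outside $I$ to $1$. If $g$ is admissible and $a\in[0,1]$, then $g(a+(1-a)u)$ is admissible. So the constant term of any unit's input can be absorbed into its nonlinearity. It follows that $G$ becomes a mixture of powers $H^k$. Here each $H$ is a mixture of powers $\ell^n$, with $n\ge1$ and $\ell$ a convex combination of the $2r$ remaining variables.

It suffices to treat one $H^k$. The event is impossible unless $1\le k\le2Nr$. To generate $\alpha$, draw $k$ i.i.d. pairs $(\ell_i,n_i)$, and then draw $n_i$ independent labels from each $\ell_i$. Put
$$X_j=\sum_in_i\,\mathbf 1[\ell_i\text{ gives }t_j\text{ weight above }1/2].$$
Apply Lemma 6.1 conditionally on the pairs. The probability that the event occurs and $\alpha$ differs from $X$ in at least $r/5$ coordinates is at most $e^{-r/1200}$. If the event occurs with fewer differences, then
$$X^{(b)}\in\mathcal A\quad\text{for at least }4r/5\text{ blocks}.\tag{6}$$

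A $\mathrm{Poisson}(k)$ variable equals $k$ with probability at least $1/(e\sqrt k)$. So the probability of (6) is at most $e\sqrt k$ times its probability when the number of pairs is $\mathrm{Poisson}(k)$. In that model the $X_j$ are independent compound Poisson variables, since each pair contributes to at most one coordinate.

We claim that such a variable lies in any given nonzero residue class modulo $q$ with probability below $0.7$. Discard the jumps divisible by $q$, and condition on the infinite i.i.d. sequence of remaining jumps. Let $Z$ be the set of jump counts whose partial sum has the required residue. Then $Z$ contains neither $0$ nor two consecutive integers.

Let $n_*$ be a most likely positive value of the Poisson jump count. Its probability is at most $1/e$. Move each element of $Z\setminus\{n_*\}$ one step toward $n_*$. The image lies outside $Z$, and by unimodality no probability decreases. The only possible collision is at $n_*$, and in that case $n_*\notin Z$. Hence $\Pr(Z)\le1-\Pr(Z)+1/e$, which proves the claim.

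The event $X^{(b)}\in\mathcal A$ requires $X_{2b}\equiv-X_{2b-1}\not\equiv0\pmod q$. These events are independent across blocks, and each has probability below $0.7$. Hoeffding's inequality bounds the probability of (6) in the Poisson model by $e^{-r/50}$. The total is at most
$$e^{-r/1200}+e\sqrt{2Nr}\,e^{-r/50}\le C_0e^{-r/1200}.\qquad\square$$

We now turn this gap between coefficients into a gap between norms. The arrays $(x^ay^{a'})_{a,a'\ge0}$ with $(x,y)\in[0,1/2]^2$ span a dense subspace of the space $c_0$ of arrays vanishing at infinity. Indeed, an $\ell_1$ array annihilating all of them defines a power series that vanishes on a square, and so it is zero. Hence there is a finitely supported signed measure $\mu_0$ on $[0,1/2]^2$ whose moments $w(a,a')=\int x^ay^{a'}d\mu_0$ satisfy
$$|w-\mathbf 1_{\mathcal A}|\le1/q$$
everywhere. In particular, $w^2\le\mathbf 1_{\mathcal A}+3/q$. Put $C_1=\|\mu_0\|_1$.

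Let $\mathcal X=[0,1]^{2s}\times\{0,1,2,\dots\}$. Define $K_j((x,i),(x',i'))=x_jx_j'$ for distinct points, and $K_j=1$ on the diagonal. Each $K_j$ is a rank-one kernel plus a nonnegative diagonal kernel, and it is normalized and nonnegative. The function $f=F(\mathbf K)(\cdot,(\mathbf 1,0))$ has norm one, and $f(x,i)=F(x)$.

Let $\mu=\mu_0^{\otimes s}\otimes\mathrm{Unif}\{1,\dots,n\}$. Then
$$\|\mu\|_1=C_1^s,\qquad\int f\,d\mu=\Big(\int F_0\,d\mu_0\Big)^s\ge(1-3/q)^s.$$
For $G\in\mathcal P_2$, the diagonal contribution to $\langle G\rangle_\mu$ vanishes as $n\to\infty$. Expanding the product below and using Lemma D.1,
$$\lim_{n\to\infty}\langle G\rangle_\mu=\mathbb E\prod_bw(\alpha^{(b)})^2\le\mathbb E\prod_b\big(\mathbf 1_{\mathcal A}(\alpha^{(b)})+3/q\big)\le C_0\rho^s .$$
If $\sup|f-h|\le\varepsilon$, then (1) gives
$$\|h\|_{G(\mathbf K)}\ge\frac{(1-3/q)^s-\varepsilon C_1^s}{\sqrt{C_0}\,\rho^{s/2}} .$$

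Take $s=\lfloor c_1\ln(1/\varepsilon)\rfloor$, with $c_1\le1/2$ so small that $\varepsilon C_1^s\le\frac12(1-3/q)^s$ for all $\varepsilon\le1/4$. Then $2s\le m$. Since $(1-3/q)/\sqrt\rho>1$, the lower bound is at least $\varepsilon^{-c}$ once $\varepsilon_0$ is small enough. Monotonicity in $m$ completes the proof. □

### D.4. Proof of Proposition 6.4

Let $\nu$ put mass $2^{-m}\sigma_1\cdots\sigma_m$ on each $\sigma\in\{-1,1\}^m$. In the notation of (5), the coefficient of $F$ on the full set is $p_{\{1,\dots,m\}}=\int F\,d\nu$.

For $P\in\mathcal N$, form the graph on $\{0,\dots,m\}$ with an edge $ij$ for each factor $Q_{ij}$ with $i\ne j$. On the cube, $P$ is the indicator that $\sigma$ is constant on every component, where $\sigma_0=1$.

If some vertex $j\notin\{0,k\}$ is isolated, then $\int t_kP\,d\nu=0$. Otherwise a spanning forest has at least $(m-1)/2$ edges, so $|\int t_kP\,d\nu|\le2^{-(m-1)/2}$. Lemma 4.3 therefore gives $p_{\{1,\dots,m\}}\le2^{-2c(m-1)}$.

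The hypothesis implies $\hat h(\{1,\dots,m\})\ge1$, and (5) gives the lower bound. For the product kernel, $h(x)=x_1\cdots x_m$ has norm one. □
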